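\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\mW}{\mathcal{W}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\renewcommand{\theproperty}{A.\arabic{property}}

\begin{document}

\title{Approaching the Stability Boundary Along a Path:\\ A Short Proof of the Level Set Expansion Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In transient stability analysis, a level set of a Lyapunov or energy function estimates the stability boundary, and the reverse-time flow improves the estimate. A theorem of Yang, Liu, Wei and Wang describes this process when the level set is only partly inside the stability region. It assumes that the equilibria on the boundary are hyperbolic, that their stable and unstable manifolds are transversal, and that every trajectory on the boundary tends to an equilibrium. It concludes that the part of the expanded level set in the closure of the region approaches every point on the stable manifold of each boundary equilibrium outside the initial sublevel set. We give a short proof under the same assumptions. Each such point is the endpoint of a path in the stability region, and the expanded level set must cross every short initial piece of this path at all large times. The only tools are the Hartman--Grobman theorem and the $\lambda$-lemma. The argument also closes a gap in the original proof.
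\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ power} system recovers from a fault if its state at the clearing time lies in the stability region of the post-fault equilibrium. The boundary of this region can seldom be computed, so the direct methods replace it by a level set of a Lyapunov or energy function. This paper concerns the theorem that justifies improving such an estimate by running the flow backward.

The level can be chosen in two ways. Global methods keep the sublevel set inside the stability region, and the best level is then that of the closest unstable equilibrium point (UEP) \cite{closest}. Local methods, such as the BCU method \cite{bcu}, use the level of a fault-dependent controlling UEP (CUEP). They are less conservative, but their sublevel sets may extend beyond the region.

Genesio et al.\ \cite{genesio} enlarged inner estimates by reversing trajectories, and Chiang and Thorp \cite{constructive} did so by iterating on the Lyapunov function. Yang, Liu, Wei and Wang \cite{yang} extended the theory to local estimates. Their main result, \cite[Theorem 7]{yang}, identifies stable manifolds on the stability boundary that the expanded level set approaches from within the closure of the region.

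The proof in \cite{yang} is the only one we know. It rests on three lemmas about expanded sets and on the theorem of Chiang, Hirsch and Wu \cite{chw} that the boundary is a union of stable manifolds. After setting aside the lowest and highest levels, it partitions two boundaries, computes the limit of one of the pieces, and finishes with a density claim. That claim can fail, even for a planar system satisfying all the assumptions (Example \ref{eg:density}).

We argue instead at a single boundary point. The contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem 7]{yang} in full, under its original Assumptions \ref{as:1} and \ref{as:2} below. The proof consists of one identity in a linearizing chart, an induction on the type of an equilibrium, and the connectedness of a path. It treats all levels at once and needs no partition, limit of sets or density argument. It invokes neither the lemmas of \cite{yang} nor the theorem of \cite{chw}.
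\item We show that the boundary decomposition of \cite{chw} cannot replace the transversality assumption (Example \ref{eg:spiral}). Some further information about the boundary, such as the path that we construct, is therefore needed.
\end{enumerate}

Two ingredients come from earlier work. The fact that the unstable manifold of a boundary equilibrium meets the stability region, and its proof by induction with the $\lambda$-lemma, are due to \cite{chw}; we include a short version of that proof. Boundary points that can be reached from a basin are called accessible, and were studied for planar maps by Grebogi, Ott and Yorke \cite{goy}. For Morse--Smale gradient-like flows on closed manifolds, accessibility also follows from the much deeper cell decomposition theorem, for which see \cite{am}.

Section II fixes the notation and assumptions. Section III states the results and gives the two examples, and Section IV concludes. The complete proof of the main theorem is in the Appendix and does not depend on the examples.

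\section{Notation and Preliminary}

Let $f:\rr^n\to\rr^n$ be a $C^1$ vector field such that the solutions of
\begin{equation}\label{eq:sys}
\dot x=f(x)
\end{equation}
exist for all time. Write $\phi_t$ for the flow mapping and $E$ for the set of equilibrium points (EPs). An EP is \textit{hyperbolic of type $k$} if its Jacobian has $k$ eigenvalues with positive real part and $n-k$ with negative real part. It is a UEP if $k\geq1$. The stable manifold $\mW^s(p)$ and the unstable manifold $\mW^u(p)$ of an EP $p$ consist of the points $x$ with $\phi_t(x)\to p$ as $t\to+\infty$ and as $t\to-\infty$, respectively.

Fix an asymptotically stable EP $x_s$, with stability region $A:=\mW^s(x_s)$. The set $A$ is open. It is invariant, and so are its closure $\overline A$ and its boundary $\partial A$. The two assumptions below are those of \cite{yang}.

\begin{assumption}\label{as:1}
The following hold on $\partial A$.
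\begin{enumerate}
\item Each EP is hyperbolic.
\item For any EPs $p$ and $q$, possibly equal, $\mW^u(p)$ and $\mW^s(q)$ are transversal: their tangent spaces span $\rr^n$ at every common point.
\item Each trajectory converges to an EP as $t\to+\infty$.
\end{enumerate}
\end{assumption}

Under this assumption, the theorem of \cite{chw} states that
\begin{equation}\label{eq:chw}
\partial A=\bigcup_{p\in E\cap\partial A}\mW^s(p).
\end{equation}
We do not use \eqref{eq:chw}; it will follow from Lemma \ref{lem:path}. The correction to \cite{chw} by Fisher and Hiskens \cite{fh} concerns closed orbits and does not affect the arguments here.

\begin{assumption}\label{as:2}
The system \eqref{eq:sys} has a function $V:\rr^n\to\rr$ that is either a Lyapunov function for $x_s$ \cite[Theorem 4.1]{khalil} or an energy function \cite{survey}.
\end{assumption}

We need only two consequences of Assumption \ref{as:2}:
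\begin{itemize}
\item[(V1)] $V$ is continuous and nonincreasing along trajectories;
\item[(V2)] $V(y)>V(x_s)$ for all $y\in A\setminus\{x_s\}$.
\end{itemize}
Both are part of the definition of a Lyapunov function. An energy function decreases strictly along every nonconstant trajectory, so it satisfies both as well.

For $l>V(x_s)$, the \textit{sublevel set} $S_l$ is the connected component of $\{V<l\}$ containing $x_s$. It is open, and its boundary $\partial S_l$ is the \textit{level set}.\footnote{The choice of a component follows \cite{yang}. The proofs are unchanged if $S_l$ is all of $\{V<l\}$. Replacing $\partial S_l$ by the possibly larger set $\{V=l\}$ can only decrease the distances in our statements.} Finally, $d(x,B):=\inf_{y\in B}\|x-y\|$, and $B^c$ is the complement of $B$.

\section{Main Theoretical Results}

One observation about connected sets gives both global and local convergence. We apply it to a ball in the global case and to a path in the local case.

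\subsection{Global Properties}

\begin{lemma}\label{lem:cross}
(\textit{Crossing of a connected set}): Let $S$ be an open set containing $x_s$, and suppose that $\phi_t(x)\notin S$ for all $t\geq0$. If a connected set $C$ contains $x$ and meets $A$, then $C$ meets $\phi_{-t}(\partial S)$ for all sufficiently large $t$.
\end{lemma}

The convergence statements of \cite[Theorems 4 and 5]{yang} are an immediate consequence.

\begin{theorem}\label{thm:global}
(\textit{Convergence of an inner estimate}): Let \eqref{eq:sys} satisfy Assumption \ref{as:2}. If $l>V(x_s)$ and $S_l\subset A$, then
\[
\lim_{t\to+\infty}d\bigl(x,\phi_{-t}(\partial S_l)\bigr)=0,\qquad\forall x\in\partial A.
\]
\end{theorem}
\begin{proof}
The trajectory of $x$ stays in $\partial A$ and so avoids $S_l$. Apply Lemma \ref{lem:cross} to arbitrarily small balls centered at $x$.
\end{proof}

\subsection{Local Properties}

If $S_l$ is not contained in $A$, a ball no longer suffices, because the crossing point might lie outside $\overline A$. The next lemma supplies small connected subsets of $\overline A$ to use in its place. Its first statement is the fact from \cite{chw} mentioned in Section I.

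\begin{lemma}\label{lem:path}
(\textit{Accessibility of the stability boundary}): Let \eqref{eq:sys} satisfy Assumption \ref{as:1}, and let $p\in E\cap\partial A$. Then:
\begin{enumerate}
\item $\mW^u(p)$ meets $A$.
\item For each $x\in\mW^s(p)$ there is a continuous path $c:[0,1]\to\rr^n$ such that $c(0)=x$ and $c(\rho)\in A$ for all sufficiently small $\rho>0$.
\end{enumerate}
\end{lemma}

Applying Lemma \ref{lem:cross} to short initial pieces of this path proves the main result, which is \cite[Theorem 7]{yang}.

\begin{theorem}\label{thm:main}
(\textit{Convergence of a local estimate}): Let \eqref{eq:sys} satisfy Assumptions \ref{as:1} and \ref{as:2}. Let $l=V(x_u^b)$ for any UEP $x_u^b\in\partial A$ or, more generally, let $l$ be any number greater than $V(x_s)$. Then
\begin{equation}\label{eq:main}
\lim_{t\to+\infty}d\bigl(x,\phi_{-t}(\partial S_l\cap\overline A)\bigr)=0
\end{equation}
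for every $x_u\in E\cap\partial A\cap S_l^c$ and every $x\in\mW^s(x_u)$.
\end{theorem}

Taking $x_u=x_u^b$ to be the CUEP recovers \cite[Corollary 8]{yang}, the case needed for the BCU method.

\begin{corollary}
(\textit{Convergence at the level of the CUEP}): Let \eqref{eq:sys} satisfy Assumptions \ref{as:1} and \ref{as:2}, let $x_u^{ct}\in\partial A$ be the CUEP, and let $l=V(x_u^{ct})$. Then $d(x,\phi_{-t}(\partial S_l))\to0$ as $t\to+\infty$ for every $x\in\mW^s(x_u^{ct})$.
\end{corollary}

Two examples explain the role of Lemma \ref{lem:path}. The proof in \cite{yang} writes $\partial A=\partial A_1\cup\partial A_2$, where $\partial A_1$ and $\partial A_2$ are the unions of the stable manifolds of the boundary UEPs inside and outside $S_l$. Its Step 3 asserts that $\partial A_2\setminus\overline{\partial A_1}$ is dense in $\partial A_2$ when the level is neither the lowest nor the highest. The first example contradicts this assertion.

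\begin{example}\label{eg:density}
Consider $\dot x_i=\frac12-\sin x_i$ for $i=1,2$, with the energy function
\[
V=U(x_1)+U(x_2),\qquad U(\theta)=\int_{\pi/6}^{\theta}\bigl(\sin\xi-\tfrac12\bigr)\,d\xi .
\]
The stability region of $x_s=(\frac\pi6,\frac\pi6)$ is the square $(-\frac{7\pi}6,\frac{5\pi}6)^2$. Its corners are sources and each open edge is the stable manifold of a saddle. No trajectory joins two saddles, and Assumption \ref{as:1} holds.

Put $\alpha=U(\frac{5\pi}6)=\sqrt3-\frac\pi3$. Let $x_u^b=(\frac{5\pi}6,\frac{5\pi}6)$, so that $l=2\alpha$. The saddles on the two edges adjacent to $x_u^b$ have energy $\alpha$ and lie in $S_l$. The other two saddles have energy $\alpha+\pi>l$. Thus $l$ is an intermediate level, but $x_u^b$ is an isolated point of $\partial A_2$ and lies in $\overline{\partial A_1}$.
\end{example}

The proof in \cite{yang} invokes transversality only through \eqref{eq:chw}. The second example shows that this is not enough.

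\begin{example}\label{eg:spiral}
Choose smooth real functions of $z\in\rr$ as follows:
\begin{itemize}
\item $g=z$ for $z\leq1$, $g>0$ on $[1,3]$, and $g=4-z$ for $z\geq3$;
\item $\omega=1$ for $z\leq1$, and $\omega=0$ for $z\geq2$;
\item $\chi=0$ for $z\leq2$, $\chi=2$ for $z\geq3$, and $\chi'\geq0$.
\end{itemize}
With $w=w_1+\mathrm{i}w_2\in\mathbb{C}$, consider
\[
\dot w=(-1+\mathrm{i}\omega(z))w+\chi(z)\tanh w_1,\qquad\dot z=g(z).
\]
The EPs are $p=(0,0)$, $q=(0,4)$ and $(\pm r,4)$, where $r=2\tanh r>0$. All are hyperbolic, and $x_s=(r,4)$ is stable. For a constant $l>0$, put
\[
V=l+\tfrac12|w|^2-\chi(z)\ln\cosh w_1-\int_0^z g(\xi)\,d\xi .
\]
Then $V(p)=l$, and
\[
\dot V=-|w-\chi\tanh w_1|^2-g^2-g\chi'\ln\cosh w_1
\]
is negative except at the EPs. A forward trajectory is unbounded only if $z<0$, and then $V\to-\infty$. So $V$ is an energy function.

Define $\Theta(z)=\int_2^z\omega/g$ for $0<z\leq2$, and $\Theta(z)=0$ for $z\geq2$. On $\{z>0\}$, the function $\sigma=\operatorname{Re}(we^{-\mathrm{i}\Theta(z)})$ satisfies $\dot\sigma=-\sigma+\chi(z)\tanh\sigma$. Hence
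\[
A=\{z>0,\ \sigma>0\},\qquad\mW^s(q)=\{z>0,\ \sigma=0\}.
\]
Since $\Theta(z)=\Theta(1)+\ln z$ for $z\leq1$, the region $A$ spirals onto the whole plane $\mW^s(p)=\{z=0\}$. Thus $\partial A=\mW^s(p)\cup\mW^s(q)$, so \eqref{eq:chw} and parts 1) and 3) of Assumption \ref{as:1} hold.

Nevertheless, \eqref{eq:main} fails at $x=(1,0)\in\mW^s(p)$. Let $(w,z)\in\overline A$ lie in a small fixed ball around $x$, and suppose that $V(\phi_t(w,z))=l$. As long as $ze^\tau\leq1$, we have
\[
V(\phi_\tau(w,z))=l+\tfrac12\bigl(|w|^2e^{-2\tau}-z^2e^{2\tau}\bigr).
\]
This excludes $z=0$. For $z>0$ the value $l$ is attained when $ze^\tau=\sqrt{z|w|}<1$, and by strict monotonicity only then. So $z=|w|e^{-2t}$, which gives
\[
\sigma=|w|\cos\bigl(\arg w-\ln|w|+2t-\Theta(1)\bigr).
\]
If $2t-\Theta(1)$ is an odd multiple of $\pi$, then $\sigma<0$, contrary to $(w,z)\in\overline A$. The ball therefore misses $\phi_{-t}(\partial S_l\cap\overline A)$ for arbitrarily large $t$.
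\end{example}

\section{Concluding Remarks}

The two assumptions of the expansion theorem do separate jobs. Assumption \ref{as:1} makes each point of the stability boundary the endpoint of a path in the stability region. Assumption \ref{as:2} keeps the trajectory of this endpoint out of the sublevel set whenever its limit is outside. The points of the path that lie in the region eventually flow into the sublevel set, so the expanded level set must cross the path.

The convergence is pointwise, as in \cite{yang}, and the proof gives no rate. A rate would help in choosing the number of iterations in the algorithms of \cite{yang}.

\begin{thebibliography}{99}

\bibitem{closest}
H.-D. Chiang and J. S. Thorp, ``The closest unstable equilibrium point method for power system dynamic security assessment,'' \emph{IEEE Trans. Circuits Syst.}, vol. 36, no. 9, 1989.

\bibitem{bcu}
H.-D. Chiang, F. F. Wu, and P. P. Varaiya, ``A BCU method for direct analysis of power system transient stability,'' \emph{IEEE Trans. Power Syst.}, vol. 9, no. 3, 1994.

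\bibitem{genesio}
R. Genesio, M. Tartaglia, and A. Vicino, ``On the estimation of asymptotic stability regions: State of the art and new proposals,'' \emph{IEEE Trans. Autom. Control}, vol. 30, no. 8, 1985.

\bibitem{constructive}
H.-D. Chiang and J. S. Thorp, ``Stability regions of nonlinear dynamical systems: A constructive methodology,'' \emph{IEEE Trans. Autom. Control}, vol. 34, no. 12, 1989.

\bibitem{yang}
P. Yang, F. Liu, W. Wei, and Z. Wang, ``Approaching the transient stability boundary of a power system: Theory and applications,'' arXiv:2109.12514, 2021. Our numbering and comments refer to this version.

\bibitem{chw}
H.-D. Chiang, M. W. Hirsch, and F. F. Wu, ``Stability regions of nonlinear autonomous dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 33, no. 1, pp. 16--27, 1988.

\bibitem{goy}
C. Grebogi, E. Ott, and J. A. Yorke, ``Basin boundary metamorphoses: Changes in accessible boundary orbits,'' \emph{Physica D}, vol. 24, pp. 243--262, 1987.

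\bibitem{am}
A. Abbondandolo and P. Majer, ``Stable foliations and CW-structure induced by a Morse-Smale gradient-like flow,'' arXiv:2003.07134, 2020.

\bibitem{fh}
M. W. Fisher and I. A. Hiskens, ``Comments on `Stability regions of nonlinear autonomous dynamical systems','' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 12, pp. 6194--6196, 2021.

\bibitem{khalil}
H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{survey}
H.-D. Chiang, C.-C. Chu, and G. Cauley, ``Direct stability analysis of electric power systems using energy functions: Theory, applications, and perspective,'' \emph{Proc. IEEE}, vol. 83, no. 11, 1995.

\bibitem{pdm}
J. Palis and W. de Melo, \emph{Geometric Theory of Dynamical Systems: An Introduction}. Springer, 1982.

\end{thebibliography}

\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proofs}

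We use the following textbook facts about a single hyperbolic EP. The first is the Hartman--Grobman theorem, with the linear flow put in its standard topological form. The second is a weak form of the $\lambda$-lemma.

\begin{property}\label{prop}
\cite[Chapter 2]{pdm} Let $p$ be a hyperbolic EP of type $k$. Then $\mW^s(p)$ and $\mW^u(p)$ are invariant immersed $C^1$ submanifolds of dimensions $n-k$ and $k$, and the following hold.
\begin{enumerate}
\item There is a homeomorphism $h$ from
\[
Q=\{(a,b)\in\rr^{n-k}\times\rr^k:\ \|a\|\leq1,\ \|b\|\leq1\}
\]
onto a neighborhood of $p=h(0,0)$ such that
\[
\phi_t(h(a,b))=h(e^{-t}a,e^tb)
\]
whenever both arguments of $h$ lie in $Q$. In particular, $\mW^s(p)$ consists of the trajectories through the points $h(a,0)$, and $\mW^u(p)$ of those through the points $h(0,b)$.
\item If an immersed $C^1$ submanifold $N$ meets $\mW^s(p)$ transversally at some point, then $\mW^u(p)$ lies in the closure of $\bigcup_{t\geq0}\phi_t(N)$.
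\end{enumerate}
\end{property}

\subsection{Proof of Lemma \ref{lem:cross}}
\begin{proof}
Take $y\in C\cap A$. For all large $t$, the connected set $\phi_t(C)$ contains both $\phi_t(y)\in S$ and $\phi_t(x)\notin S$. Hence it meets $\partial S$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}
\begin{proof}
Let $k$ be the type of $p$, and take $h$ from Property \ref{prop}. For $(a,b)\in Q$ and $0<\rho\leq1$, the flow carries $h(a,\rho b)$ to $h(\rho a,b)$ in time $-\ln\rho$. Since $A$ is invariant,
\begin{equation}\label{eq:swap}
h(a,\rho b)\in A\iff h(\rho a,b)\in A.
\end{equation}

\textit{Statement 1).} We use induction on $k$, and assume the statement for all EPs on $\partial A$ of smaller type. Take points of $A$ converging to $p$. They are not in $\mW^s(p)$, so $k\geq1$ and we may write them as $h(a_j,\rho_jb_j)$ with $\|b_j\|=1$ and $0<\rho_j\to0$. Pass to a subsequence with $b_j\to b$. By \eqref{eq:swap},
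\[
y:=h(0,b)=\lim_{j\to\infty}h(\rho_ja_j,b_j)\in\overline A,
\]
and $y\in\mW^u(p)\setminus\{p\}$. If $y\in A$, we are done.

Otherwise $y\in\partial A$, so Assumption \ref{as:1} gives $y\in\mW^s(q)$ for a hyperbolic EP $q\in\partial A$, say of type $k'$. The tangent spaces of $\mW^u(p)$ and $\mW^s(q)$ at $y$ span $\rr^n$, and both contain $f(y)\neq0$. Thus $k+(n-k')\geq n+1$, that is, $k'<k$. By induction $\mW^u(q)$ meets $A$, and by the $\lambda$-lemma $\mW^u(q)\subset\overline{\mW^u(p)}$. Since $A$ is open, $\mW^u(p)$ meets $A$.

\textit{Statement 2).} Write $x=\phi_T(h(a,0))$ with $T\in\rr$. By 1) and invariance, $h(0,b)\in A$ for some $b$. Define
\[
c(\rho):=\phi_T(h(a,\rho b)),\qquad0\leq\rho\leq1.
\]
Then $c$ is continuous and $c(0)=x$. Since $A$ is open, $h(\rho a,b)\in A$ for all small $\rho>0$. For these $\rho$, \eqref{eq:swap} gives $c(\rho)\in A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
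\begin{proof}
The level $V(x_u^b)$ does exceed $V(x_s)$. Indeed, Lemma \ref{lem:path} gives a point $y\in\mW^u(x_u^b)\cap A$, necessarily different from $x_s$, and $V(x_u^b)\geq V(y)>V(x_s)$ by (V1) and (V2).

Now let $l>V(x_s)$, $x_u\in E\cap\partial A\cap S_l^c$ and $x\in\mW^s(x_u)$. The trajectory of $x$ never enters $S_l$. For if $\phi_t(x)\in S_l$, then the rest of the trajectory, together with its limit $x_u$, is a connected set on which $V\leq V(\phi_t(x))<l$. This would force $x_u\in S_l$.

Given $\varepsilon>0$, take the path $c$ of Lemma \ref{lem:path}. For small $\delta>0$, the connected set $C=c([0,\delta])$ contains $x$, meets $A$, and lies in $\overline A$ within distance $\varepsilon$ of $x$. By Lemma \ref{lem:cross}, for all large $t$ it meets
\[
\phi_{-t}(\partial S_l)\cap\overline A=\phi_{-t}(\partial S_l\cap\overline A).
\]
Hence $d(x,\phi_{-t}(\partial S_l\cap\overline A))\leq\varepsilon$ for all large $t$, which proves \eqref{eq:main}.
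\end{proof}

\end{document}
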